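# A Short Proof of the Equivalence Theorem for Strong Duality Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramachandran and Rüschendorf showed that five properties of a probability space coincide: strong duality, perfectness, the extension property, the projection property and the charge extension property. We give a short proof of this theorem from textbook measure theory and functional analysis. It includes a proof of the Monge-Kantorovich duality for bounded measurable costs when one marginal is perfect. Neither the capacitability theorem nor analytic sets are used. The main point is that, for a single cost function, only countably many instances of σ-additivity matter, and these can be imposed before the Hahn-Banach theorem is applied.

*AMS Subject Classification:* 60A10, 28A35, 49Q22
*Key words:* Monge-Kantorovich duality, perfect measure, charge, measurable projection, Hahn-Banach theorem

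## 1 Introduction

Kellerer (1984) proved the Monge-Kantorovich duality for bounded Borel costs on a class of spaces which includes the Polish spaces. Building on this, Ramachandran and Rüschendorf (1995) obtained it for bounded measurable costs on any product of two probability spaces of which one is perfect. The Equivalence Theorem of Ramachandran and Rüschendorf (2000) says that perfectness is characterized by this duality together with stability of the optimal value under refinement of the second σ-algebra. It also identifies perfectness with two extension properties and a projection property.

Their proof of the Equivalence Theorem, the only one known to us, draws on the duality and stability theorems of 1995, the universal measurability of analytic sets, the common extension theorem of Guy (1961), an embedding of arbitrary spaces into perfect ones, and a theorem of Marczewski and Ryll-Nardzewski (1953). The deepest ingredient is the duality. Kellerer reaches measurable costs through the capacitability theorem of Choquet (1959), and so does the later proof for Polish spaces by Beiglböck, Léonard and Schachermayer (2012). Of all these results we need only that of Marczewski and Ryll-Nardzewski, and we include its one-paragraph proof.

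We start from a familiar approach through charges (see Rüschendorf (1981) and the discussion in Section 3.1 of Rigo (2019)). The Hahn-Banach theorem provides a charge which attains the dual value. If one marginal is perfect, this charge agrees on rectangles with a measure. The difficulty is that the charge and the measure may assign different integrals to the cost. We show that the integrals agree as soon as the charge is continuous along countably many sequences of sets which depend only on the cost (Lemma 4). This continuity can be built into the Hahn-Banach argument at an arbitrarily small loss, which proves the duality (Proposition 1). The remaining implications, including the projection property, take one short argument each. The sources of the ideas we borrow are given where they are used and in Section 4.

## 2 Notation and Preliminaries

Throughout, $(X,\mathcal A,P)$ and $(Y,\mathcal B,Q)$ are probability spaces, $\Omega=X\times Y$, and $\pi:\Omega\to Y$ is the projection. We write $\mathcal R$ for the algebra of finite unions of measurable rectangles and $V$ for the space of bounded $\mathcal A\otimes\mathcal B$-measurable real functions. By a *charge* we mean a finitely additive probability. The set of σ-additive probabilities on $\mathcal A\otimes\mathcal B$ with marginals $P$ and $Q$ is $\mathcal M(P,Q)$.

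Inner and outer measure are written $Q_*$ and $Q^*$. Every $D\subset Y$ has a *kernel*, that is, a subset $B\in\mathcal B$ with $Q(B)=Q_*(D)$. In that case $Q_*(D\setminus B)=0$. The space $(X,\mathcal A,P)$, or $P$ itself, is *perfect* if for each measurable $f:X\to\mathbb R$ the range $f(X)$ contains a Borel set of $Pf^{-1}$-measure one.

Put $(f\oplus g)(x,y)=f(x)+g(y)$. For $h\in V$ the primal and dual values are

$$S(h)=\sup\Big\{\int h\,d\mu:\ \mu\in\mathcal M(P,Q)\Big\},$$

$$I(h)=\inf\Big\{\int f\,dP+\int g\,dQ:\ f\in\mathcal L^1(P),\ g\in\mathcal L^1(Q),\ h\le f\oplus g\text{ everywhere}\Big\}.$$

A subscript, as in $I_{\mathcal B}$, indicates the σ-algebra used on $Y$. Clearly $\inf h\le S(h)\le I(h)\le\sup h$, and $I$ is monotone and sublinear. Both $S$ and $I$ commute with the rescalings $h\mapsto ah+b$, $a>0$.

If $0\le h\le1$, *it suffices to use $f,g$ with values in $[0,1]$* in the definition of $I(h)$. Indeed, if $h\le f\oplus g$, then $c=\inf f$ is finite, and $f-c$ and $g+c$ are nonnegative. Truncating both at $1$ preserves the inequality and does not increase the sum of the integrals.

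From measure theory we use Carathéodory's extension theorem, the monotone class theorem, conditional expectations, and inner regularity of Borel probabilities on $\mathbb R$. From functional analysis we use the Hahn-Banach theorem and the following consequence of weak compactness and Mazur's lemma: for a bounded sequence $(v_n)$ in a Hilbert space there are $v$ and $v_n'\in\operatorname{conv}\{v_m:m\ge n\}$ with $\|v_n'-v\|\le2^{-n}$.

The three lemmas of this section are known, and we prove them for completeness. The first is due to Marczewski and Ryll-Nardzewski (1953).

**Lemma 1** *Let $P$ be perfect. Let $\nu:\mathcal R\to[0,1]$ be finitely additive, with $\nu(A\times Y)\le P(A)$ and $\nu(X\times B)\le Q(B)$ for all $A\in\mathcal A$, $B\in\mathcal B$. Then $\nu$ extends to a measure on $\mathcal A\otimes\mathcal B$.*

**Proof:** By Carathéodory's theorem it suffices to show that $\nu(R_n)\to0$ when $R_n\downarrow\emptyset$ in $\mathcal R$. Write each $R_n$ as a finite union of rectangles and list the $X$-sides of all these rectangles as $A_1,A_2,\dots$. Let $\varphi=\sum_j2\cdot3^{-j}1_{A_j}$. Given $\varepsilon>0$, perfectness and inner regularity yield a compact $K\subset\varphi(X)$ such that $A=\varphi^{-1}(K)$ has $P(A)>1-\varepsilon$. The sets $B_n=\pi(R_n\cap(A\times Y))$ decrease, and they belong to $\mathcal B$ because they are finite unions of $Y$-sides. Suppose $y\in\bigcap_nB_n$, and choose $x_n\in A$ with $(x_n,y)\in R_n$. Along a subsequence, $\varphi(x_n)\to\varphi(x)$ for some $x\in A$. The ternary digits are continuous on the Cantor set, so along this subsequence $1_{A_j}(x_n)\to1_{A_j}(x)$ for every $j$. Hence $(x,y)\in R_m$ for every $m$, which is impossible. Thus $B_n\downarrow\emptyset$, and $\nu(R_n)\le P(X\setminus A)+Q(B_n)<\varepsilon$ for large $n$. □

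The next two lemmas hold for arbitrary probability spaces. Lemma 2 goes back to Kellerer (1984). The proof is the usual one (compare Haydon and Shulman (1996) and Lemma 1 of Rigo (2019)).

**Lemma 2** *If $0\le h_n\uparrow h\le1$ in $V$, then $I(h_n)\uparrow I(h)$. For every $h\in V$ with $0\le h\le 1$, the infimum $I(h)$ is attained by functions with values in $[0,1]$.*

**Proof:** Let $c=\lim I(h_n)\le I(h)$. Choose $[0,1]$-valued $f_n,g_n$ with

$$h_n\le f_n\oplus g_n,\qquad\int f_n\,dP+\int g_n\,dQ\to c.$$

Both properties survive if $(f_n,g_n)$ is replaced by a convex combination of the pairs $(f_m,g_m)$, $m\ge n$. By the Hilbert space fact above, applied in $L^2(P)\times L^2(Q)$, we may therefore assume that $f_n$ and $g_n$ converge almost everywhere. Then $f=\limsup f_n$ and $g=\limsup g_n$ satisfy $h\le f\oplus g$ everywhere, and $\int f\,dP+\int g\,dQ=c$. So $I(h)=c$, and $(f,g)$ attains it. For the second assertion take $h_n=h$. □

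The third lemma is a special case of a result of Łoś and Marczewski (1949).

**Lemma 3** *For every $D\subset Y$, $Q$ extends to a probability $Q'$ on a σ-algebra $\mathcal B'\supset\mathcal B$ such that $D\in\mathcal B'$ and $Q'(D)=Q_*(D)$.*

**Proof:** Let $B_0$ be a kernel of $D$ and $N=D\setminus B_0$. The sets $E\subset Y$ with $E\triangle B\subset N$ for some $B\in\mathcal B$ form a σ-algebra $\mathcal B'$. Put $Q'(E)=Q(B)$. This is well defined and σ-additive because every $\mathcal B$-measurable subset of $N$ is null. Finally, $D\triangle B_0=N$, so $Q'(D)=Q(B_0)$. □

## 3 Duality, Extension and Projection for Perfect Spaces

The definitions in this section are those of Ramachandran and Rüschendorf (2000).

**Definition 1** *$(X,\mathcal A,P)$ is a duality space if $S(h)=I(h)$ for every $(Y,\mathcal B,Q)$ and every $h\in V$.*

Call a sequence $E_n\uparrow\Omega$ in $\mathcal A\otimes\mathcal B$ a *test*. A positive linear functional $L$ on $V$ *passes* this test if $L(1_{\Omega\setminus E_n})\to0$.

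**Lemma 4** *For every $h\in V$ there is a countable family $\mathcal T(h)$ of tests with the following property. If a positive linear functional $L$ on $V$ passes all tests in $\mathcal T(h)$, and a finite measure $\nu$ on $\mathcal A\otimes\mathcal B$ satisfies $\nu(R)=L(1_R)$ for all $R\in\mathcal R$, then $\int h\,d\nu=L(h)$.*

**Proof:** The functions for which such a family exists form a vector space $H$. It contains $1_R$ for $R\in\mathcal R$, where no test is needed. By the monotone class theorem it suffices to show that $H$ is closed under bounded pointwise limits.

Let $h_n\in H$, $|h_n|\le M$ and $h_n\to h$. For each $k\ge1$ the sets

$$E^k_n=\Big\{\sup_{m\ge n}|h_m-h|\le1/k\Big\},\qquad n\ge1,$$

form a test. Let $\mathcal T(h)$ consist of these tests and those in $\bigcup_n\mathcal T(h_n)$. For $L$ and $\nu$ as in the statement, positivity gives

$$|L(h_n)-L(h)|\le L(1)/k+2M\,L(1_{\Omega\setminus E^k_n}).$$

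Letting $n\to\infty$ and then $k\to\infty$, we obtain $L(h)=\lim L(h_n)=\lim\int h_n\,d\nu=\int h\,d\nu$. □

**Proposition 1** *A perfect space is a duality space.*

**Proof:** We may assume $0\le h\le1$. Fix $t<I(h)$. We must show that $S(h)\ge t$.

$1^0$. Enumerate $\mathcal T(h)$ as $(E^k_n)_{n\ge1}$, $k=1,2,\dots$, repeating the constant test $E_n=\Omega$ if necessary. Starting from $F_0=\Omega$, choose $n_1,n_2,\dots$ successively so that

$$F_k=F_{k-1}\cap E^k_{n_k}\quad\text{satisfies}\quad I(h1_{F_k})>t.$$

This is possible by Lemma 2, since $h1_{F_{k-1}\cap E^k_n}\uparrow h1_{F_{k-1}}$ as $n\to\infty$.

$2^0$. The decreasing limit

$$p(u)=\lim_kI(u^+1_{F_k}),\qquad u\in V,$$

is sublinear, and $p(h)\ge t$. By the Hahn-Banach theorem there is a linear $L\le p$ on $V$ with $L(h)=p(h)$. It is positive, because $p(u)=0$ for $u\le0$. It passes every test in $\mathcal T(h)$, because $p(1_{\Omega\setminus E^k_n})=0$ for $n\ge n_k$. Also, $L(u)\le I(u)$ for $u\ge0$, so

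$$L(1_{A\times Y})\le P(A),\qquad L(1_{X\times B})\le Q(B).$$

By Lemma 1 there is a measure $\nu$ with $\nu(R)=L(1_R)$ on $\mathcal R$. By Lemma 4, $\int h\,d\nu=L(h)\ge t$.

$3^0$. The marginals of $\nu$ satisfy $\nu_1\le P$ and $\nu_2\le Q$. Let $\delta=1-\nu(\Omega)$ and

$$\mu=\nu+\delta^{-1}(P-\nu_1)\otimes(Q-\nu_2),\tag{1}$$

with $\mu=\nu$ if $\delta=0$. Then $\mu\in\mathcal M(P,Q)$ and $\int h\,d\mu\ge\int h\,d\nu\ge t$. □

**Definition 2** *$(X,\mathcal A,P)$ has the extension property if, for every $(Y,\mathcal B,Q)$ and every sub σ-algebra $\mathcal C\subset\mathcal B$, each probability on $\mathcal A\otimes\mathcal C$ with marginals $P$ and $Q|_{\mathcal C}$ extends to a probability on $\mathcal A\otimes\mathcal B$ with marginals $P$ and $Q$. It has the charge extension property if the same holds with charges in place of probabilities on the two product σ-algebras.*

The next statement appears in Ramachandran (1996). We use the standard conditionally independent coupling.

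**Proposition 2** *A perfect space has the extension property.*

**Proof:** Given $\mu\in\mathcal M(P,Q|_{\mathcal C})$, put

$$\nu(A\times B)=\int1_A(x)\,Q(B\mid\mathcal C)(y)\,d\mu(x,y),\qquad A\in\mathcal A,\ B\in\mathcal B.$$

The version of $Q(B\mid\mathcal C)$ is immaterial, since $\mu$ has second marginal $Q|_{\mathcal C}$. The expression is nonnegative and additive in each of $A$ and $B$. It therefore defines a charge on $\mathcal R$, whose marginals are $P$ and $Q$. Lemma 1 extends it to a member of $\mathcal M(P,Q)$. This measure agrees with $\mu$ on the rectangles $A\times B$ with $B\in\mathcal C$, and hence on $\mathcal A\otimes\mathcal C$. □

**Definition 3** *$(X,\mathcal A,P)$ satisfies (SD) if, for every $(Y,\mathcal B,Q)$, every sub σ-algebra $\mathcal C\subset\mathcal B$ and every bounded $\mathcal A\otimes\mathcal C$-measurable $h$,*

$$I_{\mathcal C}(h)=I_{\mathcal B}(h).\tag{SD}$$

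*A strong duality space is a duality space which satisfies (SD).*

**Proposition 3** *A perfect space is a strong duality space.*

**Proof:** By Proposition 2, restriction maps $\mathcal M(P,Q)$ onto $\mathcal M(P,Q|_{\mathcal C})$. Hence $S_{\mathcal C}(h)=S_{\mathcal B}(h)$. Now apply Proposition 1 to both sides. □

**Proposition 4** *Condition (SD) implies the charge extension property.*

**Proof:** Let $\mu$ be a charge on $\mathcal A\otimes\mathcal C$ with marginals $P$ and $Q|_{\mathcal C}$. Since $I_{\mathcal C}$ can be computed with bounded $f$ and $g$, every bounded $\mathcal A\otimes\mathcal C$-measurable $h$ satisfies

$$\int h\,d\mu\le I_{\mathcal C}(h)=I_{\mathcal B}(h).$$

By the Hahn-Banach theorem this integral extends to a linear $L\le I_{\mathcal B}$ on $V$. It is positive, because $I_{\mathcal B}(u)\le0$ for $u\le0$. Moreover $\pm L(1_{X\times B})\le I_{\mathcal B}(\pm1_{X\times B})\le\pm Q(B)$ for $B\in\mathcal B$. Thus $E\mapsto L(1_E)$ is a charge which extends $\mu$ and has marginals $P$ and $Q$. □

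**Definition 4** *$(X,\mathcal A,P)$ has the projection property if, for every $(Y,\mathcal B,Q)$ and every $C\in\mathcal A\otimes\mathcal B$, there is $A\in\mathcal A$ with $P(A)=1$ such that $\pi(C\cap(A\times Y))$ belongs to the $Q$-completion of $\mathcal B$.*

**Proposition 5** *Condition (SD) implies the projection property.*

**Proof:** Write $D(A)=\pi(C\cap(A\times Y))$. Among the sets $A\in\mathcal A$ with $P(A)=1$ choose one which minimizes $Q^*(D(A))$. The intersection of a minimizing sequence will do. Let $B$ be a kernel of $D(A)$, and put

$$N=D(A)\setminus B,\qquad C'=C\cap(A\times(Y\setminus B)).$$

Then $C'\in\mathcal A\otimes\mathcal B$ and $C'\subset X\times N$. As $Q_*(N)=0$, Lemma 3 gives an extension $(\mathcal B',Q')$ with $Q'(N)=0$. By (SD),

$$I_{\mathcal B}(1_{C'})=I_{\mathcal B'}(1_{C'})\le Q'(N)=0.$$

Lemma 2 now gives an $\mathcal A$-measurable $f\ge0$ and a $\mathcal B$-measurable $g\ge0$, both zero almost everywhere, with $1_{C'}\le f\oplus g$. The set $A'=A\cap\{f=0\}$ has measure one, and $D(A')\subset B\cup\{g>0\}$. By minimality,

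$$Q^*(D(A))\le Q^*(D(A'))\le Q(B)=Q_*(D(A)).$$

So $D(A)$ belongs to the completion of $\mathcal B$. □

For the converse implications we use the graph construction of Ramachandran and Rüschendorf (2000, Proposition 2 and Comment 1).

**Proposition 6** *Each of the extension, charge extension and projection properties implies perfectness.*

**Proof:** Let $f:X\to\mathbb R$ be measurable. Take $Y=\mathbb R$ with its Borel σ-algebra $\mathcal B$ and $Q=Pf^{-1}$. We must show that $Q_*(f(X))=1$. The graph $G$ of $f$ belongs to $\mathcal A\otimes\mathcal B$. The image $\mu$ of $P$ under $x\mapsto(x,f(x))$ lies in $\mathcal M(P,Q)$, and $\mu(G)=1$.

Apply Lemma 3 to $D=f(X)$. Under either extension property, $\mu$ extends to a charge $\bar\mu$ on $\mathcal A\otimes\mathcal B'$ with second marginal $Q'$. Then

$$1=\bar\mu(G)\le\bar\mu(X\times f(X))=Q'(f(X))=Q_*(f(X)).$$

Under the projection property, $f(A)=\pi(G\cap(A\times Y))$ lies in the completion of $\mathcal B$ for some $A$ with $P(A)=1$. Every Borel set containing $f(A)$ has $Q$-measure one. Hence $Q_*(f(X))\ge Q_*(f(A))=Q^*(f(A))=1$. □

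**Theorem 1 (Equivalence Theorem of Ramachandran and Rüschendorf)** *For any probability space $(X,\mathcal A,P)$, these five conditions are equivalent:*

*(a) it is a strong duality space;*
*(b) it is perfect;*
*(c) it has the extension property;*
*(d) it has the projection property;*
*(e) it has the charge extension property.*

**Proof:** By Propositions 2 and 3, (b) implies (c) and (a). By Propositions 4 and 5, (a) implies (e) and (d). By Proposition 6, each of (c), (d) and (e) implies (b). □

## 4 Consequences of the Proof and Comments

The arguments above also give the following statements.

*C*1. Let $P$ and $Q$ be any probabilities such that every charge on $\mathcal R$ with marginals $P$ and $Q$ is σ-additive. Then $S(h)=I(h)$ for all $h\in V$. Indeed, any $\nu$ as in Lemma 1 is dominated by the charge (1), so it is σ-additive. The conclusion of Lemma 1 is the only use of perfectness in Proposition 1.

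*C*2. Condition (SD) alone implies all five properties, by Propositions 4 and 6. This was noted by Ramachandran and Rüschendorf (2000, Comment 1).

*C*3. If $P$ is perfect and $C\in\mathcal A\otimes\mathcal B$ is null for every $\mu\in\mathcal M(P,Q)$, then $C\subset(N_1\times Y)\cup(X\times N_2)$ for some null sets $N_1\in\mathcal A$ and $N_2\in\mathcal B$. To see this, apply Proposition 1 and Lemma 2 to $1_C$. For Polish spaces this is the lemma of Kellerer which Beiglböck, Léonard and Schachermayer (2012) derive from Choquet's theorem and on which their duality proof rests.

**Comments:** 1. The tests cannot be left out of Lemma 4. Let $P=Q$ be Lebesgue measure on $[0,1]$ and $h=1_{\{x<y\}}$. Small shifts modulo one show that $S(h)=I(h)=1$, so there is a linear $L\le I$ with $L(h)=1$. The measure $\nu\in\mathcal M(P,Q)$ which agrees with $L$ on $\mathcal R$ vanishes on $\{x>y\}$, a countable union of rectangles. Having equal marginals, it is carried by the diagonal. Thus $\int h\,d\nu=0$, although $L(h)=1$.

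2. What we have not found in earlier work is the combination of Lemma 4 with the functional $p$, and the direct passage from (SD) to the projection property. The components have well-known antecedents. The successive choice of the $n_k$ is the elementary step in proofs of capacitability (Choquet (1959), Sion (1963)). Here it is used without Souslin schemes and without approximating the cost by semicontinuous functions. Dellacherie (1972), following Sierpiński, treats capacitability without analytic sets, and Lowther (2019) gives a direct proof of measurable projection. Asking a finitely additive object to respect only countably many prescribed unions is the idea of the lemma of Rasiowa and Sikorski (1950). The completion (1) of a partial transport plan is standard (see Section 3 of Beiglböck, Léonard and Schachermayer (2012)).

3. Ramachandran and Rüschendorf (2000) also ask whether every probability space is a duality space, and whether every duality space is a strong duality space. These questions are not addressed here. See Rigo (2019) for duality results without perfectness under additional assumptions on the cost.
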